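# Beyond the Spherical Family: Kronecker SGD for Large Output Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** One step of stochastic gradient descent (SGD) on an output layer with $D$ classes and $d$ features changes all $Dd$ weights. Vincent, de Brébisson and Bouthillier carried out this step in $O(d^2)$ time for the *spherical* losses, a family that excludes the softmax and its Taylor approximations of order above two. We determine what is possible outside this family. In exact arithmetic, the family is maximal among losses built from power sums of the logits: every other such loss needs $\Omega(D)$ operations per step, and so does the softmax. At any inverse-polynomial accuracy, however, we give a deterministic algorithm whose amortized cost per step is $D^{\delta}d^{O(1/\delta)}$ for every Taylor softmax and every $\delta>0$. For the softmax itself, with class vectors of norm $O(\log D)$ and $d=o(\log D)$, the cost is $D^{o(1)}$. Under the Orthogonal Vectors Hypothesis, the dependence on accuracy for the Taylor softmax and the range of dimensions for the softmax are optimal. The algorithm stores the weights implicitly, through Kronecker moments of groups of classes that are refreshed asynchronously.

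## 1 Introduction

Language models [BDVJ03] and recommender systems [CAS16] end in a layer that scores a very large number $D$ of classes. A training example names only one class, but normalization couples all of them. The loss, the gradient sent to the earlier layers, and the weight update therefore each cost $\Theta(Dd)$, where $d$ is the number of features.

Two kinds of remedies are common. The first changes the model or the objective, as in hierarchical softmax [MB05] and noise-contrastive estimation [GH10]. The second samples classes [BS03, BR18]. Sampling to accuracy $\epsilon$ takes about $\epsilon^{-2}$ classes in general, so it saves nothing once $\epsilon\le D^{-1/2}$.

Vincent, de Brébisson and Bouthillier [VBB15, VBB16] found a way to perform the full update exactly in $O(d^2)$ time. Their method requires the loss to depend only on the target logit, the sum of the logits and the sum of their squares. They point out that the softmax is not of this form. Later work searched for substitutes inside the family, such as the second-order Taylor softmax [BV16a] and the Z-loss [BV16b]. To our knowledge, the following question has remained open.

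*Can the full SGD update be performed in time sublinear in the number of classes for losses outside the spherical family, and in particular for the softmax?*

We show that the answer is no in exact arithmetic, and yes, within sharp limits, once an inverse-polynomial rounding error is allowed.

Our algorithm is similar in aim to the Kronecker SGD algorithm of Song and Yue [SY23]. They remove the input dimension from the cost of a step by never forming the weights. Everything SGD needs is expressed through inner products of Kronecker-structured vectors and maintained in trees. We seek a similar saving in the output dimension. An output layer has no Kronecker structure to begin with. However, all non-target rows undergo the *same* nonlinear map, and the Taylor polynomial of that map is linear in the Kronecker powers of the rows. The main work is to arrange the rows so that a short Taylor polynomial stays accurate for a long time.

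**Our Results.** In the informal statements, the number of steps, the initial row norms and the inverse accuracy are at most $\mathrm{poly}(D)$ unless stated otherwise.

**Theorem 1.1** (Informal version of Theorem 7.5). *A deterministic online algorithm performs every SGD step on the output layer to accuracy $1/\mathrm{poly}(D)$, with the following amortized cost.*

1. *For the Taylor softmax of any fixed even order, the cost is $D^{\delta}d^{O(1/\delta)}$ for every $\delta\in(0,1)$.*
2. *For the softmax with rows of norm at most $R$, the cost is $(R\log D)^{O(d)}$. It is $D^{o(1)}$ if $R=O(\log D)$ and $d=o(\log D)$.*

Neither part assumes that the predicted distribution is close to uniform. The next two theorems show that the restrictions are needed.

**Theorem 1.2** (Informal version of Theorems 7.6 and 7.7). *Exact SGD needs $\Omega(D)$ operations per step for every non-spherical loss built from power sums of the logits, and for the softmax. This holds unconditionally, even for $d=1$.*

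**Theorem 1.3** (Informal version of Theorem 7.8). *Assume the Orthogonal Vectors Hypothesis. For the softmax with $R=\log D$, the cost per step passes from $D^{o(1)}$ to nearly $D$ at dimension $\Theta(\log D)$. For a Taylor softmax of order at least four and $\log^2D\le d\le D^{o(1)}$, it does so at $\Theta(\log^2D/\log d)$ bits of accuracy.*

## 2 Related Work

**Implicit Updates.** The closest work is [VBB15, VBB16]. For a spherical loss the common map on non-target rows is affine. Such maps compose exactly, which gives a factored representation of the weights. We extend that representation to nonlinear maps. Propagating a truncated Taylor map in place of many particles is a classical technique in beam dynamics [Ber89]. Our refresh schedule is a form of the logarithmic method [BeS80], and one of our grouping routines adapts the outlier removal of [DV04].

**Kernel Sums.** For fixed rows, the normalizer is a kernel sum. Series expansions evaluate such sums in the fast Gauss transform [GS91] and in fast attention [AS23]. Blanc and Rendle [BR18] store sums of quadratic features in order to sample classes. These methods do not handle a step that moves every row.

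**Lower Bounds.** Our exact bounds use Strassen's degree bound [Str73] and the classical device of counting transcendence degree in a differential field. The conditional bound for the softmax follows the pattern of [BIS17, AS23], and the block encoding in Appendix E is similar to one in [APRS16]. For the Taylor softmax, sums over fixed rows are easy, so hardness has to come from the updates.

**Roadmap.** Sections 3 and 4 give the notation and the problem. Section 5 describes the data structure and Section 6 the algorithm. Section 7 states the guarantees and proves the running time. Section 8 concludes. The remaining proofs are in the appendix.

## 3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the binary logarithm. The $i$-th Kronecker power of $x$ is $x^{\otimes i}$, so that $\langle x^{\otimes i},h^{\otimes i}\rangle=\langle x,h\rangle^i$.

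For an entire function $f$ of $d$ variables, $[f]_q$ is its Taylor polynomial of degree $q$ at the origin. It has $N:=\binom{d+q}{q}$ coefficients. For an entire function $\phi$ of one variable, $a\in\mathbb R$ and $y\ge0$, let
$$\phi^\sharp(a,y):=\sum_{i\ge0}|\phi^{(i)}(a)|\,y^i/i!.$$
Hidden constants may depend on $\phi$.

## 4 Problem Formulation

Let $\phi$ be entire and positive on $\mathbb R$, with $|\phi'|\le K\phi$ on $\mathbb R$ for a constant $K\ge1$. The softmax has $\phi=\exp$ and $K=1$. Every positive polynomial also qualifies. This includes $\sum_{i\le k}o^i/i!$ for even $k$, which defines the Taylor softmax of order $k$.

The weight matrix $W\in\mathbb R^{D\times d}$, with $D\ge2$, has rows $w_1,\dots,w_D$. For a feature vector $h$ with $\|h\|\le1$ and a label $c\in[D]$, define
$$o_j:=\langle w_j,h\rangle,\qquad Z:=\sum_j\phi(o_j),\qquad \mathrm{loss}:=\ln Z-\ln\phi(o_c).$$

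**Stochastic Gradient Descent.** Let
$$a_j:=\frac{\phi'(o_j)}{Z}-\mathbb 1(j=c)\frac{\phi'(o_c)}{\phi(o_c)}.$$
A step of size $\eta\in[0,1]$ replaces each $w_j$ by $w_j-\eta a_jh$. We call the resulting matrix $\mathrm{SGD}(W;h,c,\eta)$. The gradient sent to the earlier layers is $g:=\sum_ja_jw_j$.

**Implementations.** An implementation preprocesses $W_0$ and then receives triples $(h_t,c_t,\eta_t)$ for $t=0,1,\dots$. Each triple may depend on earlier answers, as it does when the lower layers are trained.

**Definition 4.1** (Accuracy). Let $\epsilon\in(0,1/2]$ and $R\ge1$. An implementation is *$\epsilon$-accurate* if there are matrices $\widetilde W_0=W_0,\widetilde W_1,\dots$ such that the following hold at every time $t$ for which all rows of $\widetilde W_0,\dots,\widetilde W_t$ have norm at most $R$.

1. $\|\widetilde W_{t+1}-\mathrm{SGD}(\widetilde W_t;h_t,c_t,\eta_t)\|_F\le\epsilon$.
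2. Step $t$ returns $\widetilde Z$ and $\widetilde g$ with $|\widetilde Z-Z|\le\epsilon Z$ and $\|\widetilde g-g\|\le\epsilon$, where $Z$ and $g$ are evaluated at $\widetilde W_t$.
3. Any requested row of $\widetilde W_t$ is returned to within $\epsilon$.

This is the kind of guarantee that a dense floating-point implementation provides. The *amortized cost* is at most $s$ if, for every $t$, the first $t$ steps and row requests after preprocessing cost at most $st$. We count arithmetic operations, comparisons, and evaluations of $\phi$ and its derivatives. Remark C.1 treats bit cost.

**Fact 4.2.** *Consider $T$ steps of an $\epsilon$-accurate implementation.*

1. *If the initial rows have norm at most $R_0$, then the bound $R=R_0+(2K+1)T$ is never violated.*
2. *For the softmax, $\|\widetilde W_t-W_t\|_F\le t\epsilon$ as long as the norm bound holds, where $W_t$ is exact SGD on the same triples.*

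*Proof.* We have $|a_j|\le2K$, which gives the first part. The softmax loss has Hessian $(\mathrm{diag}(\pi)-\pi\pi^\top)\otimes hh^\top$, where $\pi$ is the predicted distribution. Its eigenvalues lie in $[0,1]$. Hence a step is nonexpansive in $\|\cdot\|_F$, and the errors add. ∎

## 5 Asynchronous Groups and Kronecker Moments

**Kronecker Moments.** Each row is either *explicit*, meaning stored as a vector, or a member of a *group*. When a group $G$ is formed, we record a center $z$ and the offsets $x_j:=v_j-z$, where $v_j$ is the value of row $j$ at that time. The group stores two further objects:

- a polynomial map $P_G(x)=z+x+Q_G(x)$ of degree at most $q$, with $Q_G=0$ initially;
- the moments $\mu_G:=\big(\sum_{j\in G}x_j^{\otimes i}\big)_{0\le i\le q}$, kept as their $N$ distinct entries.

The current value of a member row is *defined* to be $P_G(x_j)$. Changing $P_G$ thus moves all members at once. For a polynomial $A$ of degree at most $q$, the sum $\sum_{j\in G}A(x_j)$ is an inner product between the coefficients of $A$ and $\mu_G$. We denote it by $\langle A,\mu_G\rangle$. Neither operation depends on $|G|$.

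**Stable Groups.** The representation stays accurate if no member can carry much of the group's mass, even after its offset is stretched by a factor $\rho\ge2$.

**Definition 5.1** (Stable group). Rows $(v_j)_{j\in G}$ with a center $z$, $\|z\|\le R$, are *stable for horizon $\tau$* if, for all $j\in G$ and $\|h\|\le1$,
$$\phi^\sharp\big(\langle z,h\rangle,\ \rho|\langle v_j-z,h\rangle|+2\big)\le\frac{1}{8e^K\tau}\sum_{i\in G}\phi(\langle v_i,h\rangle).$$

**Definition 5.2** (Packer). Let $\Lambda\ge1$. A *$\Lambda$-packer* takes $n\le D$ rows of norm at most $R$ and a horizon $\tau\ge1$. In $O(\Lambda n)$ operations, it returns at most $\Lambda$ disjoint groups that are stable for horizon $\tau$ and contain all but at most $\Lambda\tau$ of the rows.

**Asynchronous Refresh.** Let $H:=\lceil\log D\rceil$. Each group has a level $i\in\{0,\dots,H\}$ and lives for $2^i$ steps, so the lifetimes form a binary tree over time. Rows that cannot be grouped for a long horizon are passed down to a shorter one.

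> **Algorithm 1.** Refresh$(t)$
>
> 1. Let $i^*$ be the largest $i\le H$ such that $2^i$ divides $t$.
> 2. Dissolve every group of level at most $i^*$. Each member becomes explicit, with value $P_G(x_j)$.
> 3. For $i=i^*,\dots,0$, run the packer on the explicit rows with horizon $2^i$, and give the new groups level $i$.

## 6 Efficient SGD Algorithm

Preprocessing makes all rows explicit and calls Refresh$(0)$. Each step then has a forward part, a backward part and an update.

> **Algorithm 2.** Step $t$, with input $(h,c,\eta)$
>
> 1. If row $c$ is in a group $G$, make it explicit and subtract the powers of $x_c$ from $\mu_G$.
> 2. For each group, set $f:=\langle h,P_G\rangle$ and compute $A_G:=[\phi(f)]_q$, $B_G:=[\phi'(f)]_q$ and $C_G:=[B_GP_G]_q$.
> 3. Set $\widetilde Z:=\sum_G\langle A_G,\mu_G\rangle+\sum_{j\text{ explicit}}\phi(o_j)$.
> 4. Set $\widetilde g:=\widetilde Z^{-1}\big(\sum_G\langle C_G,\mu_G\rangle+\sum_{j\text{ explicit}}\phi'(o_j)w_j\big)-\frac{\phi'(o_c)}{\phi(o_c)}w_c$.
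> 5. For each group, set $P_G\leftarrow P_G-(\eta/\widetilde Z)B_G\,h$.
> 6. Apply the SGD rule to the explicit rows, with $\widetilde Z$ in place of $Z$.
> 7. Call Refresh$(t+1)$ and return $\widetilde Z,\widetilde g$.

A request for a grouped row is answered by evaluating $P_G(x_j)$.

## 7 Accuracy and Complexity Analysis

Section 7.1 gives the accuracy guarantee. Section 7.2 bounds the number of rows handled at each level and supplies the packers. Section 7.3 derives the running time, and Section 7.4 states the lower bounds.

### 7.1 Accuracy Analysis

**Theorem 7.1.** *Given a $\Lambda$-packer, Algorithm 2 is $\epsilon$-accurate for*
$$q:=\left\lceil\log_\rho\frac{16K\rho R\Lambda^2(H+1)}{\epsilon}\right\rceil.$$

Appendix C contains the proof.

### 7.2 Preliminaries for the Complexity Analysis

**Lemma 7.2.** *Every call to the packer at level $i$ receives at most $4\Lambda2^i$ rows. At most $\Lambda+1$ rows are explicit in Lines 2–6.*

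*Proof.* Let $n_i$ count the rows outside the groups of level at least $i$. Just after a call at level $i$, we have $n_i\le\Lambda2^i$. Level $i$ is refreshed again $2^i$ steps later. Until then, calls at lower levels leave $n_i$ unchanged, and each step raises it by at most one. A call at level $i<H$ therefore receives $n_{i+1}\le(\Lambda+1)2^{i+1}$ rows. A call at level $H$ receives $D\le2^H$ rows. The second claim is the bound on $n_0$. ∎

The following two lemmas are proved in Appendix B.

**Lemma 7.3.** *If $\phi$ is a positive polynomial of degree $k\ge2$, then for every $\rho\ge2$ there is a packer with $\Lambda=O(\rho^kd^{2k}\log(DR))$.*

**Lemma 7.4.** *If $\phi=\exp$ and $\rho=2$, then for every $r\in[1,R]$ there is a packer with $\Lambda=O((17R/r)^de^{3r})$.*

### 7.3 Complexity Theorem

**Theorem 7.5** (Formal version of Theorem 1.1). *There is a deterministic $\epsilon$-accurate implementation with the following amortized cost.*

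1. *If $\phi$ is a positive polynomial and $d\ge2$, the cost is*
$$(d\log D)^{O(1)}\cdot2^{O\left(\sqrt{\log(R/\epsilon)\log d}\right)}.$$
*For every $\delta\in(0,1)$, this is at most $(R/\epsilon)^\delta d^{O(1/\delta)}(\log D)^{O(1)}$.*
2. *If $\phi=\exp$, the cost is $(2R\log(D/\epsilon))^{O(d)}$. If $R=O(\log D)$, $d=o(\log D)$ and $\epsilon=D^{-O(1)}$, cost $D^{o(1)}$ is achievable.*

*In each case, preprocessing costs $D$ times a bound of the same form.*

*Proof.* We first bound the cost in terms of $\Lambda$ and $N$. Note that $d,q\le N$.

**Forward and Backward Computation.** With a precomputed multiplication table for monomials, a truncated product costs $O(N^2)$. We have
$$[\phi(f)]_q=\sum_{i\le q}\frac{\phi^{(i)}(f(0))}{i!}\big[(f-f(0))^i\big]_q,$$
and likewise for $\phi'$. Each group therefore needs $O(q+d)$ truncated products. There are at most $\Lambda(H+1)$ groups, so Lines 1–6 cost $O(\Lambda N^3\log D)$.

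**Refresh.** By Lemma 7.2, dissolving, packing and forming moments at level $i$ costs $O(\Lambda2^i(\Lambda+dN))$. This happens at most $t/2^i$ times in the first $t$ steps.

The amortized cost is thus $O(\Lambda^2N^3\log D)$. Preprocessing costs $D\cdot\mathrm{poly}(\Lambda,N,\log D)$.

**Parameters for Polynomials.** A constant $\phi$ is trivial, so Lemma 7.3 applies. Let $b:=\log(R/\epsilon)\ge1$ and $\rho:=2^{\sqrt{b\log d}}\,d\log(DR)$. Then $\Lambda(H+1)=\rho^{O(1)}$, and so $q=O(1+\sqrt{b/\log d})$. The first bound follows from $N\le(d+1)^q$. The second follows from the inequality of arithmetic and geometric means.

**Parameters for the Softmax.** Use $N\le(e(1+q/d))^d$. With $r=1$, we have $\Lambda=(2R)^{O(d)}$ and $q=O(d\log(2R)+\log(D/\epsilon))$, which gives the first bound.

For the second bound, assume without loss of generality that $R\ge\log D$, and take $r=\sqrt{d\log D}$. Then $\log\Lambda=o(\log D)$ and $q=O(\log D)$. Since $d=o(\log D)$, we also get $\log N=o(\log D)$. ∎

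### 7.4 Lower Bounds

Let $p_i:=\sum_jo_j^i$. A *moment loss of order $k$* has the form $F(o_c,p_1,\dots,p_k)$, where the partial derivatives of $F$ are rational functions and $\partial F/\partial p_k\not\equiv0$. The spherical moment losses are those of order at most two. A polynomial $\phi$ of degree $k$ gives a moment loss of order $k$.

The next two theorems concern programs of bounded length that use real constants, arithmetic and comparisons. A program need only be correct on some nonempty open set of inputs.

**Theorem 7.6.** *Fix a moment loss of order $k\ge3$ and $1\le T\le D/(10k)$. Take $d=1$, and use $h=1$ and $c=1$ at every step. For all but finitely many constant step sizes $\eta$, computing $W_T$ from $W_0$ exactly requires at least $DT/2$ multiplications and divisions.*

For spherical losses, [VBB16] performs the same task with $O(D+T)$ operations and $T$ evaluations of $\nabla F$. At $T=\Theta(D)$, the total cost thus jumps from linear to quadratic exactly at the boundary of the spherical family.

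**Theorem 7.7.** *Take $\phi=\exp$ and $d=1$, and fix the labels and step sizes. Any program that may also use $\exp$ and $\ln$, and computes $Z_0,\dots,Z_{T-1}$ exactly from $W_0$ and $h_0,\dots,h_{T-1}\in(0,1)$, evaluates these two functions at least $DT$ times.*

The last theorem concerns the word RAM. It also covers randomized implementations that are accurate with probability $1-1/D$.

**Theorem 7.8.** *Assume Hypothesis A.3. In each setting below, for all $\delta\in(0,1)$ and $a\ge1$, there is a constant $C$ such that no $\epsilon$-accurate implementation has preprocessing time $O(D^a)$ and amortized time $O(D^{1-\delta})$.*

1. *$\phi=\exp$, $R=\log D$, $d=\lceil C\log D\rceil$ and $\epsilon=D^{-C}$.*
2. *$\phi$ is a fixed positive polynomial with rational coefficients and degree $k\ge4$, and $R=1$. The dimension $d=d(D)$ is efficiently computable, with $\log^2D\le d\le D^{o(1)}$. The accuracy satisfies $\log(1/\epsilon)=C\log^2D/\log d$.*

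In the second setting, Theorem 7.5 gives cost $D^{o(1)}$ whenever $\log(1/\epsilon)=o(\log^2D/\log d)$.

## 8 Discussion and Conclusion

Among moment losses, the spherical family is exactly the class that admits fast exact updates. At inverse-polynomial accuracy this barrier disappears for every Taylor softmax, and for the softmax in sublogarithmic dimension. The reason is that a row with little probability mass moves slowly. Large groups of such rows can share one short Taylor map for many steps.

The results have limits. The powers of $d$ are large, so we do not claim a practical speedup at current model sizes. The Taylor softmax is not convex, and its guarantee bounds the error of each step rather than the distance to the exact trajectory. Theorem 7.8 is conditional, and its second part uses small, varying step sizes. We have not treated momentum or adaptive optimizers.

## Impact Statement

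This work is theoretical and concerns the cost of an existing training rule. We foresee no direct societal risk.

# Appendix

**Roadmap.** Appendix A collects tools. Appendix B constructs the packers, and Appendix C proves accuracy. Appendices D and E prove the exact and the conditional lower bounds.

## A Tools

### A.1 A Seminorm on Power Series

Fix $x\in\mathbb R^d$. For an entire scalar- or vector-valued function $f$ with homogeneous parts $f_i$, define $|f|_x:=\sum_i\rho^i\|f_i(x)\|$.

**Claim A.1.**

1. *$|\cdot|_x$ is a seminorm, and $|fg|_x\le|f|_x|g|_x$ when $f$ is scalar.*
2. *$\|f(x)\|\le|f|_x$, $\ |[f]_q|_x\le|f|_x$, and $\|f(x)-[f]_q(x)\|\le\rho^{-q}|f|_x$.*
3. *If $f$ is a scalar polynomial and $|f-a|_x\le y$, then $|\phi(f)|_x$ and $|\phi'(f)|_x$ are at most $\phi^\sharp(a,y+1)$.*

*Proof.* The first two parts follow term by term. For the third, expand $\phi$ and $\phi'$ around $a$ and apply the first part. This gives the bounds $\phi^\sharp(a,y)$ and $\partial_y\phi^\sharp(a,y)$. Both are at most $\phi^\sharp(a,y+1)$, because $\phi^\sharp(a,\cdot)$ is nonnegative, nondecreasing and convex. ∎

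### A.2 Algebraic Tools

The degree of a complex affine algebraic set is the sum of the degrees of its irreducible components.

**Fact A.2** ([Str73], [Hei83]; see [BCS97, Chapter 8]). *If a straight-line program computes a rational map with $L$ multiplications and divisions, then the Zariski closure of the graph of that map has degree at most $2^L$. For algebraic sets $X,Y$, we have $\deg(X\cap Y)\le\deg X\cdot\deg Y$.*

Comparisons do not help in Theorems 7.6 and 7.7. Each one tests the sign of an analytic function, and this sign is constant on some smaller open set. After shrinking the set of inputs finitely many times, we may assume the program is straight-line.

### A.3 Orthogonal Vectors

**Hypothesis A.3** (Orthogonal Vectors). For every $\delta>0$ there is $\kappa$ such that no randomized $O(n^{2-\delta})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{\lceil\kappa\log n\rceil}$ contain an orthogonal pair.

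This follows from the randomized Strong Exponential Time Hypothesis [Wil05]. We use a standard consequence.

**Fact A.4.** *Under Hypothesis A.3, for all $\delta>0$ and $a\ge1$ there is $\kappa\ge1$ for which the following is impossible. Preprocess $D$ vectors in $\{0,1\}^{\lceil\kappa\log D\rceil}$ in time $O(D^a)$. Then decide in time $O(D^{1-\delta})$, with probability $2/3$, whether a query is orthogonal to one of them.*

*Proof.* Suppose it is possible for every $\kappa$. Split one set of $n$ vectors into parts of size $D=\lceil n^{1/(2a)}\rceil$, and query each part with every vector of the other set. With $O(\log n)$ independent repetitions, the total time is $O((n^{3/2}+n^{2-\delta/(2a)})\log n)$. This contradicts the hypothesis. ∎

## B Construction of the Packers

### B.1 Proof of Lemma 7.3

The degree $k$ is even. There are constants $c_1,c_2>0$ such that, for all real $o$,
$$\phi(o)\ge c_1(1+o^k),\qquad\phi^\sharp(0,\rho|o|+2)\le c_2\rho^k(1+o^k).$$
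Set $\sigma:=c_1/(24e^Kc_2\rho^k\tau)$. A group $G$ with center $0$ is then stable for horizon $\tau$ provided that
$$1+\langle v_j,h\rangle^k\le3\sigma\sum_{i\in G}\big(1+\langle v_i,h\rangle^k\big)\quad\text{for all }j\in G,\ \|h\|\le1.\tag{1}$$

Let $\psi_j:=v_j^{\otimes k/2}\in\mathbb R^m$, where $m=d^{k/2}$. Start with all input rows in $G$ and repeat the following round.

- Form $M:=I+\sum_{j\in G}\psi_j\psi_j^\top$ and the scores $\sigma_j:=\psi_j^\top M^{-1}\psi_j$.
- Remove every row with $\sigma_j>\sigma$, and let $s$ be the sum of the removed scores.
- Stop if $s\le1/2$.

After a round, the new matrix is $M'=M^{1/2}(I-X)M^{1/2}$, where $X\succeq0$ has trace $s$. Since $M'\succeq I$, we have $1\le\det M'\le e^{-s}\det M$. The values of $s$ over all rounds therefore sum to at most $\lambda:=m\ln(1+DR^k)$.

Hence there are at most $2\lambda+1$ rounds, and at most $\lambda/\sigma$ rows are removed. Each round costs $O(nm^2+m^3)$.

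If the final set has fewer than $1/\sigma$ rows, we return no group. Otherwise we return $G$. In either case, at most $(\lambda+1)/\sigma=O(\rho^k\lambda\tau)$ rows are left out.

It remains to check (1). In the last round $M'\succeq M/2$, so every surviving row has $\psi_j^\top M'^{-1}\psi_j\le2\sigma$. With $y:=h^{\otimes k/2}$, the Cauchy–Schwarz inequality gives
$$\langle v_j,h\rangle^k=\langle\psi_j,y\rangle^2\le2\sigma\,y^\top M'y\le2\sigma\Big(1+\sum_{i\in G}\langle v_i,h\rangle^k\Big).$$
Adding $1\le\sigma|G|$ proves (1). ∎

### B.2 Proof of Lemma 7.4

Tile $\mathbb R^d$ by cubes with a common rational side length in $[r/(2\sqrt d),\,r/\sqrt d]$. Every cube that meets the ball of radius $R$ lies in the ball of radius $2R$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(17R/r)^d$ such cubes.

Sort the rows into cubes by binary search, which costs $O(\Lambda)$ per row. Each cube with at least $8e^{3r+3}\tau$ rows becomes a group, centered at one of its rows. The other cubes contain at most $\Lambda\tau$ rows in total.

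In a group, all offsets have norm at most $r$. With $a:=\langle z,h\rangle$, the left side in Definition 5.1 is at most $e^{a+2r+2}$. The right side is at least $|G|e^{a-r}/(8e\tau)\ge e^{a+2r+2}$. ∎

## C Proof of Accuracy

We prove Theorem 7.1. Let $\widetilde W_t$ be the matrix represented before step $t$. Line 1 and Refresh do not change the represented matrix. Put
$$\xi:=\Lambda^2(H+1)\rho^{-q}\le\frac{\epsilon}{16K\rho R}.$$
We show by induction that, in a group with horizon $\tau$, each step raises $|Q_G|_{x_j}$ by at most $1/(2\tau)$ for every member $j$. A group lives for $\tau$ steps, so this keeps $|Q_G|_{x_j}\le1/2$. Below we use only $|Q_G|_{x_j}\le1$.

**One Group.** Let $S:=\sum_i\phi(\langle v_i,h\rangle)$, summed over the original members of $G$. By stability, each term is at most $S/(8\tau)$. At most $\tau$ members have left, so the terms of the current members sum to at least $S/2$.

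Each current member has moved by $\|Q_G(x_j)\|\le1$, and $\ln\phi$ is $K$-Lipschitz. All terms of the true normalizer $Z$ of $\widetilde W_t$ are positive. Therefore $Z\ge e^{-K}S/2$.

For $f=\langle h,P_G\rangle$, we have $|f-\langle z,h\rangle|_{x_j}\le\rho|\langle x_j,h\rangle|+1$. Claim A.1 and stability now give
$$|\phi(f)|_{x_j},\ |\phi'(f)|_{x_j}\le\frac{S}{8e^K\tau}\le\frac Z{4\tau}.\tag{2}$$
Also $|P_G|_{x_j}\le R+2\rho R+1\le3\rho R$, and $C_G=[\phi'(f)P_G]_q$.

**All Groups.** There are at most $\Lambda(H+1)$ groups. By Lemma 7.2, a group with horizon $\tau$ has at most $4\Lambda\tau$ members. Summing the truncation bound of Claim A.1 over all grouped rows gives
$$\sum_j|A_G(x_j)-\phi(o_j)|\le\xi Z,\qquad\sum_j|B_G(x_j)-\phi'(o_j)|\le\xi Z,$$
$$\sum_j\|C_G(x_j)-\phi'(o_j)w_j\|\le3\rho R\,\xi Z.$$
Thus $|\widetilde Z-Z|\le\xi Z$. It follows that $\widetilde Z\ge Z/2$ and $|1/\widetilde Z-1/Z|\le2\xi/Z$.

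Since $\sum_j|\phi'(o_j)|\le KZ$, we obtain
$$\|\widetilde g-g\|\le6\rho R\xi+2KR\xi\le\epsilon/2.$$
Let $b_j:=B_G(x_j)$ for grouped rows and $b_j:=\phi'(o_j)$ for explicit rows. The Frobenius error of the update is at most
$$\sum_j\Big|\frac{b_j}{\widetilde Z}-\frac{\phi'(o_j)}Z\Big|\le2\xi+2K\xi\le\epsilon/2.$$

**Closing the Induction.** By (2), Line 5 raises $|Q_G|_{x_j}$ by at most $|B_G|_{x_j}/\widetilde Z\le1/(2\tau)$. ∎

**Remark C.1** (Bit cost). Let $\phi$ be $\exp$ or a polynomial with rational coefficients, and choose rational parameters. Carry out each step in exact rational arithmetic, except that exponentials are computed to relative error $2^{-\beta}$. At the end of a step, before packing, round the explicit rows and the coefficients of each $Q_G$ to $\beta$ fractional bits. The moments remain exact.

The exponentials add $O(D2^{-\beta})$ to $\xi$. Rounding changes each row, and each $|Q_G|_{x_j}$, by at most $dN(2\rho R)^q2^{-\beta}$. The proof above leaves half of the error budget and half of the bound on $|Q_G|_{x_j}$ unused, and $\tau\le2D$. Hence $\beta=O(q\log(\rho R)+\log(DN/\epsilon))$ suffices.

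For inputs of this precision, all intermediate numbers have $\mathrm{poly}(\beta,\Lambda,N)$ bits. For the softmax this uses $R\le\Lambda$. The bounds of Theorem 7.5 therefore keep their form on a word RAM.

## D Lower Bounds for Exact Updates

### D.1 Proof of Theorem 7.6

Here the weights form a vector $w\in\mathbb C^D$. Let $\theta(w):=(w_1,p_1(w),\dots,p_k(w))$. One step sends each $w_j$ with $j\ne1$ to $\Psi_\theta(w_j)$, where
$$\Psi_\theta(u):=u-\eta\sum_{i=1}^ki\,\frac{\partial F}{\partial p_i}(\theta)\,u^{i-1}.$$
The new value of $w_1$ is a function of $\theta$ alone.

**A Reference Trajectory.** The coordinates of $\theta$ are algebraically independent, since $D>k$. We can therefore choose $w^*$ such that $\nabla F$ is regular at $\theta(w^*)$ and $\partial F/\partial p_k\ne0$ there.

Let $\theta_0,\dots,\theta_{T-1}$ be the values of $\theta$ along the trajectory of $w^*$. They are rational in $\eta$ and equal $\theta(w^*)$ at $\eta=0$. So, for all but finitely many $\eta$, both properties hold at every $\theta_t$. Fix such an $\eta\ne0$.

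Let $\Phi_t:=\Psi_{\theta_{t-1}}\circ\dots\circ\Psi_{\theta_0}$, with $\Phi_0$ the identity. This polynomial has degree $(k-1)^t$. Define
$$\gamma(u):=\big(\Phi_t(u)^i-\Phi_t(0)^i\big)_{0\le t<T,\,1\le i\le k}\in\mathbb C^{kT},$$
$$V:=\Big\{w:\ w_1=w_1^*,\ \sum_{j\ne1}\gamma(w_j)=\sum_{j\ne1}\gamma(w_j^*)\Big\}.$$
By induction on $t$, the trajectory of every $w\in V$ has the same values $\theta_t$. Hence the map $W_0\mapsto W_T$ is regular on $V$. For $j\ne1$, its $j$-th coordinate on $V$ is $\Phi_T(w_j)$.

**Most Coordinates Are Free.** Let $E$ be the linear span of $\gamma(\mathbb C)$. Since $\gamma(0)=0$, the derivatives $\gamma'(u)$ also span $E$. Thus the map $(u_1,\dots,u_{kT})\mapsto\sum_l\gamma(u_l)$ has a differential onto $E$ at some point. Its image therefore contains a nonempty Zariski-open set $\Omega\subseteq E$.

Two nonempty Zariski-open subsets of $E$ intersect, so $\Omega+\Omega=E$. Reserve $2kT$ non-target coordinates, and call the other $n:=D-1-2kT$ non-target coordinates *free*. Then every assignment to the free coordinates extends to a point of $V$.

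**Counting Components.** Choose $y$ with $(k-1)^T$ distinct preimages under $\Phi_T$. Intersect the closure of the graph of $W_0\mapsto W_T$ with the equations of $V$, and with the linear equations $(W_T)_j=y$ for all free $j$.

On this set the free input coordinates take exactly $(k-1)^{Tn}$ joint values. The set therefore has at least that many irreducible components. Apart from one linear equation, $V$ is defined by $kT$ equations of degree at most $k^T$. If the program uses $L$ multiplications and divisions, Fact A.2 gives
$$(k-1)^{Tn}\le2^Lk^{kT^2}.$$
Finally, $n\ge0.7D$, $kT\le D/10$ and $\log k\le2\log(k-1)$. Hence $L\ge\frac12DT\log(k-1)\ge DT/2$. ∎

### D.2 Proof of Theorem 7.7

Work on a small open box of inputs $(w,h)$ on which the program is straight-line. Let $\mathbb K$ be the field of functions generated over $\mathbb R(w,h)$ by the results of its $L$ evaluations of $\exp$ and $\ln$. This field is closed under partial derivatives. Its transcendence degree over $\mathbb R(w,h)$ is at most $L$.

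Let $w(t)$ denote the weights at time $t$, and let $e_{t,j}:=\exp(h_tw_j(t))$. It suffices to show that these $DT$ functions lie in $\mathbb K$ and are algebraically independent over $\mathbb R(w,h)$.

**Membership.** Suppose $w(t)$ has entries in $\mathbb K$. Its Jacobian $\mathcal J_t$ with respect to $w$ then has entries in $\mathbb K$ as well. It is a product of matrices $I-\eta h^2(\mathrm{diag}(\pi)-\pi\pi^\top)$, each of which is invertible. The chain rule gives
$$\nabla_wZ_t=h_t\,\mathcal J_t^\top(e_{t,j})_{j\in[D]}.$$
Since $Z_t\in\mathbb K$, every $e_{t,j}$ lies in $\mathbb K$. So do the entries of $w(t+1)$, which completes the induction.

**Independence.** Assume that $w$ and the functions $h_s,e_{s,j}$ with $s<t$ are algebraically independent. Consider a polynomial relation that also involves $h_t$ and the $e_{t,j}$.

Since $\mathcal J_t$ is invertible, the numbers $w_1(t),\dots,w_D(t)$ are linearly independent over $\mathbb Q$ for a dense set of $(w,h_0,\dots,h_{t-1})$. At such a point, the functions
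$$h_t\mapsto h_t^{\,i}\exp\big(h_t\langle\nu,w(t)\rangle\big),\qquad i\ge0,\ \nu\in\mathbb Z_{\ge0}^D,$$
are linearly independent on every interval. All coefficients of the relation thus vanish on a dense set, and hence identically. By the induction hypothesis, they are zero polynomials. ∎

## E Lower Bounds at Finite Accuracy

We prove Theorem 7.8. Take $\kappa$ from Fact A.4 with parameters $\delta/2$ and $a+1$. Hidden constants below may depend on $\kappa$, and $D$ is large.

We store the given vectors in the rows of $W_0$. Each query is answered by $D^{o(1)}$ runs of $D^{o(1)}$ steps, with $D^{o(1)}$ additional work. After each run we undo its memory writes, so every run starts from the preprocessed state. By a union bound, all runs for one query are accurate with probability $1-o(1)$. The query time is $D^{1-\delta+o(1)}$, which contradicts Fact A.4.

### E.1 The Softmax

Let $J:=\lceil\kappa\log D\rceil$, and choose a rational $\lambda\in[1/(2\sqrt J),1/\sqrt J]$. Store a vector $x$ as the row $\lambda\lfloor R\rfloor x$, padded with zeros. For a query $y$, let $h:=\lambda y$. The logit is $\gamma\langle x,y\rangle$, where $\gamma:=\lambda^2\lfloor R\rfloor\ge1/(16\kappa)$.

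Let $n_i$ count the stored vectors with $\langle x,y\rangle=i$, and put $u:=e^{\gamma/J}$. For $m=0,\dots,J$, one step with feature $(m/J)h$ approximates
$$Z_m=\sum_{i=0}^Jn_iu^{mi}\le D^3.$$
Write $\prod_{i=1}^J\frac{X-u^i}{1-u^i}=\sum_m\alpha_mX^m$. Then $n_0=\sum_m\alpha_mZ_m$, and
$$\sum_m|\alpha_m|\le\prod_{i=1}^J\Big(1+\frac{2J}{\gamma i}\Big)\le\big(e(1+2/\gamma)\big)^J=D^{O(1)}.$$
For $C$ large enough, rounding recovers the integer $n_0$, which answers the query. ∎

### E.2 Polynomials

A forward pass reveals only moments of degree at most $k$. We use a few updates to expose higher moments. For convenience we store $D-1$ vectors and keep one dummy row, initially zero, as the label of every step.

**Encoding.** Split the coordinates into $J=O(\log D/\log d)$ blocks of $l:=\lfloor(\log d)/4\rfloor$ bits. For large $D$, we have $J\le\sqrt d$ and $1+J2^l\le d$.

Let $\alpha(x)\in\{0,1\}^{J2^l}$ indicate which pattern $x$ has on each block. Let $\beta(y)$ indicate, for each block, the patterns that intersect $y$. For a number $\gamma=O(d^{-3})$ chosen below, set
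$$w:=\gamma d\,(1,\alpha(x)),\qquad h:=(1,\beta(y))/d.$$
Then $\|w\|\le1/2$ and $1/d\le\|h\|\le1$. The logit is $\gamma m$, where $m-1\in\{0,\dots,J\}$ is the number of blocks on which $x$ and $y$ intersect. Let $n_m$ count the stored vectors with logit $\gamma m$. We need to find $n_1$.

**Generating High Moments.** Let $\Psi_s(o):=o-s\phi'(o)$. The $t$-fold iterate $\Psi_s^t$ has degree $e_t$ in $s$, where $e_0=0$ and $e_{t+1}=1+(k-1)e_t$. Fix the least $t$ with $e_t\ge J$. Then $(k-1)^t=O(J)$ and $E:=ke_t=O(J)$. Write
$$\phi(\Psi_s^t(o))=\sum_{i=0}^Es^i\,\Gamma_i(o).$$

We claim that $\Gamma_i$ has degree exactly $k+i(k-2)$. Give $o$ weight $1$ and $s$ weight $-(k-2)$, and let $\phi_k$ be the leading coefficient of $\phi$. By induction, the part of $\Psi_s^t$ of highest weight is $o\,U_t(-k\phi_kso^{k-2})$, where
$$U_0=1,\qquad U_{t+1}(Y)=U_t(Y)+Y\,U_t(Y)^{k-1}.$$
The highest-weight part of $\phi(\Psi_s^t)$ is therefore $\phi_ko^kU_t(-k\phi_kso^{k-2})^k$. All coefficients of $U_t^k$ up to its degree $E$ are positive, which proves the claim.

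**Choosing the Scale.** Consider the matrix $\mathcal M(\gamma):=(\Gamma_i(\gamma m))$, with $0\le i\le J$ and $1\le m\le J+1$. Its determinant is a polynomial in $\gamma$ of degree $O(J^2)$. The leading coefficient is a nonzero multiple of the Vandermonde determinant of the distinct numbers $m^{k-2}$, so it is nonzero.

Thus $\mathcal M(\gamma)$ is invertible for some $\gamma=\nu/d^4$ with an integer $1\le\nu\le O(J^2)$. We find such a $\nu$ during preprocessing.

Since $(k-1)^t=O(J)$, the coefficients of the $\Gamma_i$ have magnitudes and a common denominator at most $2^{O(J)}$. The entries of $\mathcal M(\gamma)$ can therefore be written over a common denominator using $O(J\log d)$ bits each. By Cramer's rule, the entries of $\mathcal M(\gamma)^{-1}$ have magnitude at most $2^{O(J^2\log d)}=D^{O(J)}$.

**Running the Implementation.** For each $s\in\{iD^{-3}:0\le i\le E\}$, we make one run of $t$ rounds, always with feature $h$. A round first takes a step of size zero to obtain $\widetilde Z$. It then takes a step of size $\eta:=s\widetilde Z/\|h\|^2$.

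Since $\widetilde Z=O(D)$, we have $\eta\le1/D$, and all rows keep norm at most one. At the second step of a round, the true normalizer satisfies $\eta\|h\|^2/Z=s(1+O(\epsilon))$. A round therefore applies $\Psi_s$ to every non-dummy logit, with error $O(\epsilon)$. The map $\Psi_s$ is $2$-Lipschitz on $[-1,1]$, so the error after $t$ rounds is $O(2^t\epsilon)=O(J\epsilon)$.

We finish the run by reading the dummy row, taking one more step of size zero, and subtracting the dummy term from the returned normalizer. This gives
$$\Xi(s):=\sum_mn_m\,\phi(\Psi_s^t(\gamma m))=\sum_{i=0}^Es^i\sum_mn_m\Gamma_i(\gamma m)$$
with error $O(DJ\epsilon)$.

**Decoding.** Lagrange interpolation at the $E+1$ nodes recovers the coefficients of $\Xi$. It multiplies the error by at most $(E+2)!\,D^{3E}=D^{O(J)}$. The first $J+1$ coefficients form the vector $\mathcal M(\gamma)(n_m)_m$.

Applying $\mathcal M(\gamma)^{-1}$ gives $n_1$ with error $D^{O(J)}\epsilon$. Since $J\log D=O(\log^2D/\log d)$, this error is below $1/2$ for $C$ large enough, and rounding recovers $n_1$. ∎
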